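# Disentanglement by Counting Dimensions: A Short Proof of Identifiability in Sparse Multi-Task Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Lachapelle et al. (2023) proved that a representation shared by sufficiently diverse tasks must be disentangled if it fits them optimally with linear predictors as sparse as the true ones. Their proof identifies the representation up to an invertible matrix, extracts a permutation from its determinant, and compares two formulas for expected sparsity. We give a short, self-contained proof that needs none of these stages. A dimension count shows that the true features used by a task span the same space as the learned features used for it. Adding these spaces shows that each true feature enters only one learned feature. The argument uses the original assumptions and covers both the per-task and the average sparsity constraint.

## 1 Introduction

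A central aim of representation learning is to recover the factors that underlie the data, each in its own coordinate (Bengio et al., 2013). The distribution of the inputs does not in general determine these factors (Locatello et al., 2019), so guarantees require further structure. Lachapelle et al. (2023, Theorem 3.1) found such structure in collections of prediction tasks, each of which depends on an unknown subset of the factors. They showed that a sparsity constraint on the task-specific predictors identifies the factors up to order and scale.

Their argument has since been reused for partially observed latent variables (Xu et al., 2024) and for concepts in language models (Joshi et al., 2025). It starts by constructing a matrix that relates the learned features to the true ones, and then studies how multiplication by this matrix changes the sparsity of a random predictor.

In this work, we treat features as vectors in a space of functions and compare the subspaces they span, as is done in dictionary learning (Hillar & Sommer, 2015). If two subspaces are each spanned by learned features, then so is their sum. The diversity assumption of Lachapelle et al. says precisely that the span of all true features but one is a sum of task subspaces. Once these two facts are put together, little is left to prove.

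### 1.1 Contributions

1. We prove the main theorem of Lachapelle et al. (2023) and its average-sparsity variant with one argument (Theorem 2.1). The complete proof is the three steps of Appendix A.1. It relies only on the nonnegativity of the Kullback–Leibler divergence and on elementary linear algebra and probability.
2. The proof shows that one of the five assumptions is redundant when there are at least two features. It also shows what can still be recovered when the task supports are not diverse enough (Section 2.3).

### 1.2 Background

Inputs $x$ lie in a set $\mathcal X\subseteq\mathbb R^d$. There is a true encoder $f_\theta:\mathbb R^d\to\mathbb R^m$ and a learned encoder $f_{\hat\theta}:\mathbb R^d\to\mathbb R^m$. We use the same notion of recovery as Lachapelle et al. (2023).

**Definition 1.1** (Disentanglement). The encoder $f_{\hat\theta}$ is *disentangled* with respect to $f_\theta$ if $f_{\hat\theta}=DPf_\theta$ on $\mathcal X$ for some invertible diagonal matrix $D$ and some permutation matrix $P$.

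**Notation.** Let $[m]=\{1,\dots,m\}$. The *support* $S(W)\subseteq[m]$ of a matrix $W\in\mathbb R^{k\times m}$ indexes its nonzero columns, and $\|W\|_{2,0}=|S(W)|$. The submatrix of columns indexed by $S$ is $W_{:S}$.

The *true features* $f_1,\dots,f_m$ and the *learned features* $\hat f_1,\dots,\hat f_m$ are the coordinates of the two encoders, viewed as real functions on $\mathcal X$. For $S,T\subseteq[m]$, set

$$V_S=\operatorname{span}\{f_i:i\in S\},\qquad \hat V_T=\operatorname{span}\{\hat f_l:l\in T\},$$

where the empty span is $\{0\}$. A space is *spanned by learned features* if it equals $\hat V_T$ for some $T$.

## 2 Sparse Predictors Identify the Shared Representation

This section recalls the model, states the theorem, and then lists its assumptions along with the role each plays in our proof. The model, the theorem and the assumptions are all due to Lachapelle et al. (2023).

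### 2.1 Task & data model

A task is a matrix $W\in\mathbb R^{k\times m}$ drawn from a Borel probability measure $\mathbb P_W$ with topological support $\mathcal W$. Its data follow

$$p(x,y\mid W)=p(y;Wf_\theta(x))\,p(x\mid W),$$

where $p(y;\eta)$ is a family of label distributions indexed by $\eta\in\mathbb R^k$. Every input distribution $p(x\mid W)$ has support $\mathcal X$. Let

$$\mathcal S=\{S\subseteq[m]:\mathbb P_W(S(W)=S)>0\},$$

and for $S\in\mathcal S$ let $\mathbb P_{W\mid S}$ be the law of $W$ given $S(W)=S$. The risk of an encoder and a predictor on task $W$ is

$$R_W(\tilde\theta,\tilde W)=\mathbb E_{p(x,y\mid W)}\big[-\log p(y;\tilde Wf_{\tilde\theta}(x))\big].$$

We keep the conventions implicit in the original proof. The parameter $\theta$ is available to the learner, the risks are well defined, and the true model has finite expected risk. A solution of a bi-level problem consists of an encoder parameter and a measurable choice of inner minimizers.

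### 2.2 Main identifiability result

The first problem gives each task its own sparsity budget:

$$
\begin{aligned}
\min_{\hat\theta}\quad&\mathbb E_{\mathbb P_W}R_W(\hat\theta,\hat W^{(W)})\\
\text{s.t.}\quad&\hat W^{(W)}\in\operatorname*{arg\,min}_{\|\tilde W\|_{2,0}\le\|W\|_{2,0}}R_W(\hat\theta,\tilde W)\quad\text{for all }W\in\mathcal W.
\end{aligned}
\tag{1}
$$

The second imposes the budget only on average:

$$
\begin{aligned}
\min_{\hat\theta}\quad&\mathbb E_{\mathbb P_W}R_W(\hat\theta,\hat W^{(W)})\\
\text{s.t.}\quad&\hat W^{(W)}\in\operatorname*{arg\,min}_{\tilde W}R_W(\hat\theta,\tilde W)\quad\text{for all }W\in\mathcal W,\\
&\mathbb E_{\mathbb P_W}\|\hat W^{(W)}\|_{2,0}\le\mathbb E_{\mathbb P_W}\|W\|_{2,0}.
\end{aligned}
\tag{2}
$$

The assumptions of the theorem are stated in Section 2.3, and its proof is in Appendix A.1.

**Theorem 2.1** (Lachapelle et al., 2023, Theorems 3.1 and B.6). *Suppose that Assumptions 2.2–2.6 hold and that every encoder $f_{\tilde\theta}$ is continuous. If $\hat\theta$ minimizes Problem (1) or Problem (2), then $f_{\hat\theta}$ is disentangled with respect to $f_\theta$.*

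For intuition, take $m=4$ and $\mathcal S=\{\{1,2\},\{2,3\},\{3,4\},\{4,1\}\}$. The tasks with support $\{1,2\}$ are spread over the plane $V_{\{1,2\}}$, and finitely many lines cannot contain them. They can therefore be fitted with two learned features each only if some pair of learned features spans that plane. The same holds for $V_{\{2,3\}}$. The sum of these planes is $V_{\{1,2,3\}}$, which must then contain three of the four learned features. Only the remaining one can involve $f_4$. By symmetry, every true feature enters just one learned feature.

**What the proof removes.** The original proof first reduces optimality to an exact fit. We keep this reduction as Step 1. The original then relies on four auxiliary results:

- Lemma B.3 uses a product measure to find linearly independent task rows outside a null set.
- Theorem B.4 uses these rows to obtain an invertible $L$ with $f_\theta=Lf_{\hat\theta}$ and $\hat W^{(W)}=WL$.
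- Lemma B.1 finds a permutation among the nonzero entries of $L$ by expanding its determinant.
- Theorem B.5 computes $\mathbb E\|WL\|_{2,0}$ and $\mathbb E\|W\|_{2,0}$ and compares them term by term along that permutation.

Steps 2 and 3 replace all four. They select no independent rows, derive no formula for the learned predictors or their expected sparsity, and need no prior matching between true and learned features. Linear equivalence follows from the same observation that gives disentanglement.

### 2.3 Assumptions of Theorem 2.1

These are Assumptions 3.2–3.6 of Lachapelle et al. (2023), in the same order. The first turns an optimal likelihood into an identity between functions.

**Assumption 2.2** (Identifiable label model). If $\mathrm{KL}(p(y;\eta)\,\|\,p(y;\tilde\eta))=0$, then $\eta=\tilde\eta$.

The second makes the true features linearly independent, so that $\dim V_S=|S|$.

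**Assumption 2.3** (Representation variability). The matrix $[f_\theta(x^{(1)}),\dots,f_\theta(x^{(m)})]$ is invertible for some $x^{(1)},\dots,x^{(m)}\in\mathcal X$.

We need the third only to know that the sets in $\mathcal S$ cover $[m]$.

**Assumption 2.4** (Task variability). Among the rows of the matrices in $\mathcal W$, there are $m$ linearly independent vectors.

The fourth prevents tasks with support $S$ from concentrating on a proper subspace of $V_S$. It does not require a density.

**Assumption 2.5** (Variability within a support). For every $S\in\mathcal S$ and every nonzero $a\in\mathbb R^{|S|}$, we have $\mathbb P_{W\mid S}(W_{:S}a=0)=0$.

The last makes each $V_{[m]\setminus\{j\}}$ a sum of spaces $V_S$ with $S\in\mathcal S$.

**Assumption 2.6** (Variability of the supports). For every $j\in[m]$,

$$\bigcup_{S\in\mathcal S:\ j\notin S}S=[m]\setminus\{j\}.$$

When $m\ge2$, the cases $j=1$ and $j=2$ already show that $\mathcal S$ covers $[m]$. Assumption 2.4 can then be dropped from Theorem 2.1.

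Lachapelle et al. conjectured that some form of partial disentanglement survives without Assumption 2.6. Our proof uses that assumption only in its last paragraph, and stopping just before it gives the following version (see Appendix A.2).

**Corollary 2.7** (Partial disentanglement). *Under the hypotheses of Theorem 2.1 other than Assumption 2.6, let $U$ be any union of members of $\mathcal S$. Then exactly $|U|$ learned features lie in $V_U$, and they form a basis of it.*

## 3 Related Work

**Disentanglement through sparsity.** The determinant argument in Lachapelle et al. (2023) comes from Lachapelle et al. (2022). Xu et al. (2024) and Joshi et al. (2025) reuse the resulting comparison of expected sparsities. The determinant expansion also appears in the nonlinear analysis of Zheng et al. (2026), whose Theorem 2 identifies task-relevant groups of variables. That result and those of Lachapelle & Lacoste-Julien (2022) are earlier analogues of Corollary 2.7 in other models.

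Fumero et al. (2023) use a different proof technique, in a model with independent factors and a diffeomorphic mixing function. Park et al. (2026) treat nonlinear tasks on binary factors. Neither setting includes that of Theorem 2.1.

**Dictionary learning.** The closest precedents for our proof concern the uniqueness of sparse factorizations (Aharon et al., 2006). In the proof of their Theorem 1, Hillar & Sommer (2015) use the pigeonhole principle and a dimension count to match the span of each true support with that of a learned support. Our Step 2 adapts this idea to random matrices and an average budget. Peng et al. (2026, Lemma 5) prove an approximate form of span matching.

To pass from spans to individual dictionary elements, Hillar & Sommer use a separate combinatorial lemma that requires all supports of a given size. Garfinkle & Hillar (2019) extend it to regular families of equally sized supports with the *singleton intersection property*, which for $m\ge2$ is equivalent to Assumption 2.6. These lemmas handle overcomplete dictionaries, a difficulty that is absent here, but they do not cover the arbitrary families allowed in Theorem 2.1.

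Our Step 3 instead adds spans until they become hyperplanes. The standard fact that a basis is determined, up to order and scale, by its coordinate hyperplanes is also used by Cohen & Gillis (2019, Lemma 1), who identify each hyperplane by counting the data points on it. Our contribution is to observe that Assumption 2.6 supplies these hyperplanes as sums, and that span matching in function space makes a prior linear identifiability theorem unnecessary.

## 4 Conclusion

We proved the identifiability theorem for sparse multi-task learning from two observations. An exact fit within the sparsity budget forces each task subspace to be spanned by learned features, and this property is preserved under sums. Like the original, the result concerns exact population minimizers under an $L_{2,0}$ constraint. A natural next question is whether approximate span matching gives an equally short analysis for finite samples.

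## Appendix A Proofs of Section 2

### A.1 Proof of Theorem 2.1

Fix a minimizer and write $\hat W$ for $\hat W^{(W)}$. In either problem, the constraints give

$$\mathbb E\,|S(\hat W)|\le\mathbb E\,|S(W)|.\tag{3}$$

**Step 1: The fit is exact.** The true encoder with the true predictors is feasible in both problems: it meets the sparsity budget, and it solves the inner problems because the KL divergence is nonnegative. The objective at our minimizer, minus its value at this feasible point, equals

$$\mathbb E_{\mathbb P_W}\mathbb E_{p(x\mid W)}\,\mathrm{KL}\big(p(y;Wf_\theta(x))\,\big\|\,p(y;\hat Wf_{\hat\theta}(x))\big).$$

By minimality, this nonnegative quantity is zero. By Assumption 2.2, for almost every $W$ the set $\{x:Wf_\theta(x)=\hat Wf_{\hat\theta}(x)\}$ has full measure under $p(x\mid W)$. This set is closed by continuity, so it contains the support $\mathcal X$. Thus, almost surely,

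$$Wf_\theta=\hat Wf_{\hat\theta}\quad\text{on }\mathcal X.\tag{4}$$

**Step 2: For each $S\in\mathcal S$, the space $V_S$ is spanned by learned features.** Fix $S\in\mathcal S$ and $T\subseteq[m]$ with $V_S\not\subseteq\hat V_T$. Choose a linear functional $\varphi$ on the finite-dimensional space $V_S+\hat V_T$ that vanishes on $\hat V_T$ but not on all of $V_S$. Then $a=(\varphi(f_i))_{i\in S}$ is a fixed nonzero vector. If a task satisfies (4) with $S(W)=S$ and $S(\hat W)=T$, applying $\varphi$ to each row of (4) gives $W_{:S}a=0$. By Assumption 2.5, such tasks form a null set.

There are finitely many pairs $(S,T)$, and $S(W)\in\mathcal S$ almost surely. Hence, almost surely, $V_{S(W)}\subseteq\hat V_{S(\hat W)}$, and by Assumption 2.3,

$$|S(W)|=\dim V_{S(W)}\le\dim\hat V_{S(\hat W)}\le|S(\hat W)|.$$

By (3), equality holds throughout almost surely, so $V_{S(W)}=\hat V_{S(\hat W)}$ almost surely. Each $S\in\mathcal S$ occurs with positive probability, which proves the claim.

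**Step 3: Take sums.** Since $V_{S\cup S'}=V_S+V_{S'}$ and $\hat V_T+\hat V_{T'}=\hat V_{T\cup T'}$, Step 2 shows that

$$V_U\text{ is spanned by learned features whenever }U\text{ is a union of members of }\mathcal S.\tag{5}$$

The set $[m]$ is such a union. Otherwise some column of $W$ would vanish almost surely, and hence throughout $\mathcal W$, contrary to Assumption 2.4. So the $m$-dimensional space $V_{[m]}$ is spanned by learned features. There are only $m$ of them, so they form a basis of it. That is, $f_{\hat\theta}=Mf_\theta$ on $\mathcal X$ with $M$ invertible.

By Assumption 2.6, each $[m]\setminus\{j\}$ is also such a union. So the $(m-1)$-dimensional space $V_{[m]\setminus\{j\}}$ contains at least $m-1$ learned features $\hat f_l$, and $M_{lj}=0$ for each of them. Every column of $M$ therefore has at most one nonzero entry. Since $M$ is invertible, every column has exactly one, and these entries lie in distinct rows. Thus $M=DP$ with $D$ an invertible diagonal matrix and $P$ a permutation matrix. $\qquad\blacksquare$

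### A.2 Proof of Corollary 2.7

Everything in Appendix A.1 except its last paragraph still applies. The learned features are therefore linearly independent, so the $|U|$-dimensional space $V_U$ contains at most $|U|$ of them. By (5), those it contains span it. Hence there are exactly $|U|$ of them, and they form a basis. $\qquad\blacksquare$
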